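# On the Undecidability and the Control Effort of Safe Sliding Manifolds of Relative Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe sliding mode control relies on a stable sliding manifold of relative degree one that passes through the origin and misses a given unsafe set. We determine when the existence of such a manifold can be decided. For a fixed stabilizable rational linear plant with $n$ states and $m<n$ independent inputs, with compact polyhedral unsafe sets and local stability, the problem is undecidable if and only if $m\ge2$ and $n-m\ge2$. For the planar double integrator we also prove that, when safe manifolds exist, the control needed to slide on the best of them has no computable bound in terms of the size of the unsafe set's description. The unsafe sets in this bound couple position and velocity and lie in one fixed box. Every safe state inside that box can nevertheless be steered safely to the origin with a control bounded by a constant.

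**Index Terms.** Safe sliding mode control; Equivalent control; Undecidability; Control Lyapunov functions.

## I. Introduction

A design in Sliding Mode Control (SMC) begins with the choice of a manifold, on which the motion is insensitive to matched uncertainties and disturbances. For a linear plant without state constraints, this choice is a matter of pole placement [2], [3]. When some states are unsafe, the manifold also has to go around them.

Gomez, Cruz-Ancona and Fridman [1] formalized this requirement as the Safe Sliding Manifold (SSM) of relative degree one. They obtain it from the gradient of a Lyapunov-like function, or of a Control Lyapunov Function (CLF), which is assumed to be available. In their conclusions they ask how to construct an SSM within classical SMC. Two questions determine how far that program can go: *can a procedure tell whether a given unsafe set admits an SSM?* and *how much control does sliding on an SSM require?*

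We show that for linear plants and polyhedral unsafe sets, a decision procedure exists exactly when there is a single input or the manifold is a curve (Theorem 2). The smallest undecidable case includes a point mass in the plane, $\ddot q=u$. For this plant and each word $w$ in a finitely presented group, we build an unsafe set with $O(1+|w|)$ convex pieces. It admits an SSM if and only if $w$ represents the identity. In that case the equivalent control of every SSM grows at least linearly with the number of relators needed to reduce $w$ (Theorem 1), a number that in general has no computable bound. Individual safe trajectories remain cheap (Proposition 1), so the cost is caused by the manifold itself.

These results concern the entire connected component, through the origin, of the zero set of a $C^1$ sliding variable. The negative results hold for either local or global stability on the manifold. The decision procedures are for local stability.

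Later work on safe SMC includes a construction for double integrators constrained only in position, starting from a safe velocity field [4], and a safeguarding loop around a conventional controller [5]. Topological limitations are known for Lyapunov-barrier functions [6], control barrier functions [7] and SMC on non-Euclidean state spaces [8]. Several stability problems for given closed loops are undecidable; see [9], [10]. We know of no earlier undecidability result or comparable effort bound for SSMs.

The closest mathematical results concern the extension of continuous maps. That problem is undecidable by the Novikov–Boone theorem [11], and remains so for simply connected targets and four-dimensional domains [12]. The word problem has also been used to force non-recursive geometric complexity; see e.g. [13]. The classical reduction needs a target with a complicated fundamental group. With two inputs, however, the admissible velocities at a position form an open planar set, whose fundamental groups are free.

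Our construction therefore lets obstacles move with the position in two half-planes of velocities. It forces both families to be read along the same homotopy class of paths, which encodes Mihailova's subgroup of a product of two free groups [14]. The link between that subgroup and relator counting is known [15], and the point-pushing maps we use are standard [16]. The special role of one-dimensional domains and targets also appears in the theory of definable selections [17].

Section II gives the definitions and two auxiliary lemmas. Section III contains the construction and the main results. Examples are given in Section IV and a discussion in Section V.

**Notation.** The maximum norm is $\|\cdot\|$, and distances and balls refer to it, so planar balls are squares. We write $|x|$ for the Euclidean norm of a vector and $|w|$ for the length of a word. Paths are concatenated from left to right.

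## II. Preliminaries

Let $(A,B)$ be a stabilizable pair of rational matrices with $B\in\mathbb R^{n\times m}$ of rank $m$ and $1\le m<n$. The plant is

$$\dot x=Ax+Bu. \tag{1}$$

This is a plant of the class in [1] with zero uncertainty and disturbance, a case that every robust design must cover. Put $d=n-m$. A rational linear change of coordinates gives the regular form [3]

$$\dot z=A_{11}z+A_{12}y,\qquad \dot y=A_{21}z+A_{22}y+u, \tag{2}$$

with $z\in\mathbb R^d$, $y\in\mathbb R^m$ and $A_{11}$ Hurwitz. We use the coordinates $x=(z,y)$ throughout. For the planar double integrator $\ddot q=u$, $q\in\mathbb R^2$, we take $z=q$ and $y=q+\dot q$, so that

$$\dot z=-z+y,\qquad \dot y=\dot z+u. \tag{3}$$

An *unsafe set* is a compact set $\mathcal D$ with $0\notin\mathcal D$. It plays the role of the closure of the unsafe set of [1]. It is *polyhedral* if it is given as a finite union of convex polytopes with rational vertices.

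**Definition 1.** Let $\sigma:\mathbb R^n\to\mathbb R^m$ be $C^1$ with $\sigma(0)=0$, and let $\mathcal S$ be the connected component of $\sigma^{-1}(0)$ that contains the origin. We call $\mathcal S$ a *manifold of relative degree one* if $\frac{\partial\sigma}{\partial x}B=\frac{\partial\sigma}{\partial y}$ is nonsingular on $\mathcal S$. The *sliding motion* is the motion on $\mathcal S$ under the equivalent control

$$u_{eq}(x)=-\Big(\frac{\partial\sigma}{\partial x}B\Big)^{-1}\frac{\partial\sigma}{\partial x}Ax.$$

Such a manifold is an *SSM* for $\mathcal D$ if $\mathcal S\cap\mathcal D=\emptyset$ and the origin is locally asymptotically stable for the sliding motion.

In [1], an auxiliary set $\mathcal F$ is removed from the zero set. It is meant to cover the unsafe part and to leave the component through the origin intact, and Definition 1 follows this reading. If that component could be cut arbitrarily, a small disc around the origin would always qualify.

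Let $Z=[-R,R]^d$ and $Y=[-S,S]^m$. If $\mathcal D\subset Z\times Y$, a *safe section* is a continuous map $\kappa:Z\to\mathbb R^m$ with $\kappa(0)=0$ whose graph misses $\mathcal D$.

**Lemma 1.**

1. A manifold of relative degree one that misses $Z\times\partial Y$ contains the graph of a $C^1$ map $\kappa:Z\to\operatorname{int}Y$.
2. If $\mathcal D\subset Z\times Y$ has a safe section, then it has an SSM.
3. If $\min\{d,m\}=1$, the converse of item 2 holds.

*Proof.* 1) The set $\mathcal S$ is closed. By the implicit function theorem it is locally a $C^1$ graph over $z$. Thus $\mathcal S\cap(Z\times Y)$ is compact and nonempty, lies in $Z\times\operatorname{int}Y$, and projects to $Z$ by a local homeomorphism. The projection is therefore a covering map. Since $Z$ is simply connected, it has a section.

2) The graph of a safe section is at positive distance from $\mathcal D$. Approximate the section uniformly by a continuous map that vanishes near $0$. By the Weierstrass theorem, approximate the latter by $|z|^2P(z)$ with $P$ polynomial. The zero set of $\sigma=y-|z|^2P(z)$ then misses $\mathcal D$, and its sliding motion has linearization $A_{11}$.

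3) Let $\mathcal S$ be an SSM. If $d=1$, it is the graph of a map on an open interval containing $0$. Since $\mathcal S$ is closed, the norm of this map tends to infinity at any finite end of the interval. Near each such end, stop at a value outside $Y$ and continue the map as a constant. This gives a safe section.

If $m=1$, the closed connected hypersurface $\mathcal S$ separates $\mathbb R^n$ into two components, by the Jordan–Brouwer theorem. By transversality and connectedness, increasing $y$ across $\mathcal S$ always leads out of the same component $U$. Hence each line parallel to the $y$-axis meets $\mathcal S$ at most once. With $S'=S+1$, put

$$\kappa(z)=-S'+\operatorname{meas}\{y\in[-S',S']:(z,y)\in U\}.$$

This map is continuous by dominated convergence, and $\kappa(0)=0$. Its graph lies in $\mathcal S\cup\{|y|=S'\}$, so it is a safe section. $\square$

Now fix a finite presentation $G=\langle a_1,\dots,a_k\mid r_1,\dots,r_l\rangle$. For a word $w$ in the letters $a_j^{\pm1}$, let $\operatorname{Area}(w)$ be the least number of conjugates of the $r_j^{\pm1}$ whose product is freely equal to $w$. It is finite exactly when $w=1$ in $G$. The *Dehn function* assigns to $j$ the largest finite area of a word of length at most $j$.

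We use two classical facts. There is a finite presentation for which no algorithm decides whether $w=1$ in $G$ [11]. The Dehn function of such a presentation has no computable upper bound [18].

Let $F$ be the free group on $a_1,\dots,a_k$ and one more letter $e=a_{k+1}$. Put $N=k+l+1$, and let $\xi_i=(\xi_i^+,\xi_i^-)\in F\times F$, $i=1,\dots,N$, enumerate the pairs

$$(e,e),\qquad (a_je,a_je)\quad(1\le j\le k),\qquad (r_je,e)\quad(1\le j\le l). \tag{4}$$

These are Mihailova's generators [14], modified so that the exponent sum of $e$ in every entry is one.

**Lemma 2.** If $w=1$ in $G$, then $(w,1)$ is a product of factors $\xi_i^{\pm1}$. Conversely, if $(w,1)$ is a product of $j$ such factors, then $\operatorname{Area}(w)\le j$.

*Proof.* The subgroup generated by (4) contains all pairs $(a_i,a_i)$ and $(r_i,1)$. It therefore contains $(vr_iv^{-1},1)$ for every word $v$, which proves the first claim.

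For the second, set $e=1$ and move all diagonal factors to the right. This gives $(w,1)=(w',1)(v,v)$, where $w'$ is a product of at most $j$ conjugates of the $r_i^{\pm1}$. The second coordinate gives $v=1$, so $w=w'$. $\square$

## III. Limits of Safe Sliding Mode Control

By Lemma 1, a wall around the origin forces an SSM to contain a graph $y=\kappa(z)$. We first build a set $K_w\subset\mathbb R^2\times\mathbb R^2$ that a graph can avoid exactly when $w=1$ in $G$. We then bring in the dynamics.

### A. An unsafe set associated with a word

*The $y$-plane.* Put $S=30k+50$ and $Y=[-S,S]^2$. For each sign, let

$$b_\pm=(2,\pm10),\qquad P_\pm=\{(30j,\pm20):1\le j\le k+1\}.$$

Let $\mathcal R_\pm$ be the union of the segment from $b_\pm$ to $(30k+30,\pm10)$ and the boundaries of the squares of radius $10$ centered at the points of $P_\pm$.

Identify $\pi_1(\mathcal R_\pm,b_\pm)$ with $F$ by letting $a_j$ go along the segment, once around the $j$-th square, and back. The inclusion $\mathcal R_\pm\subset\mathbb R^2\setminus P_\pm$ induces an isomorphism of fundamental groups. For a word $v$, let $\ell^\pm_v:[0,1]\to\mathcal R_\pm$ be the constant-speed loop that spells $v$.

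*The $z$-plane.* Put $H=10N+7$ and $Q=[0,20]\times[-3,H]$. For $1\le i\le N$, define:

- the *holes* $O_i=[6,8]\times[10i-1,10i+1]$;
- the *bands* $\mathcal B_i=[0,6]\times[10i-1,10i+1]$, which join the holes to $\partial Q$;
- one further band $\mathcal B_0=[13,15]\times[-3,H]$;
- the *terminals* $T_0=[10,12]\times[-1,1]$ and $T_1=[16,18]\times[-1,1]$;
- the strip $\Sigma_0=[12,16]\times[-1,1]$ between the terminals.

Let $\Omega$ be $Q$ minus the interiors of the holes, and let $\Omega_0$ be $\Omega$ minus the interiors of the terminals.

*The gates.* Define continuous piecewise affine maps $c_\pm:\Omega\to\mathcal R_\pm$ by

$$c_\pm(z)=\ell^\pm_{\xi_i^\pm}\Big(\frac{z_2-10i+1}{2}\Big)\ \text{ on }\mathcal B_i\ (i\ge1),\qquad c_+(z)=\ell^+_w\Big(\frac{z_1-13}{2}\Big)\ \text{ on }\mathcal B_0,$$

and $c_\pm=b_\pm$ in all other cases. With $I=\{0\}\times[-2,2]$, the two *gates* over $z$ are the segments $c_\pm(z)+I$.

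A path $\gamma$ in $\Omega$ whose ends lie outside the bands has a *label*

$$\rho(\gamma)=(\rho_+(\gamma),\rho_-(\gamma))=([c_+\circ\gamma],[c_-\circ\gamma])\in F\times F.$$

A *crossing* is a passage through a band from one long side to the other, touching these sides only at its ends. On each band, $c_\pm$ depends only on the transverse coordinate. Hence $\rho(\gamma)$ is the ordered product of one factor per crossing. The factor is $\xi_i$ for an upward crossing of $\mathcal B_i$ and $(w,1)$ for a rightward crossing of $\mathcal B_0$, with inverses for the opposite directions.

All other bands lie to the left of $\mathcal B_0$, so a rightward crossing of $\mathcal B_0$ cancels with the next crossing, if there is one. For a path from $T_0$ to $T_1$ we obtain

$$\rho(\gamma)=\xi_{i_1}^{\pm1}\cdots\xi_{i_j}^{\pm1}\,(w,1), \tag{5}$$

where $j$ is the number of its crossings of $\mathcal B_1,\dots,\mathcal B_N$.

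*The boundary data.* Let $\Lambda$ be the boundary of the rectangle $\Pi=[0,4]\times[-10,10]$. For each sign, $\Lambda$ surrounds exactly one end of $b_\pm+I$ and is at distance $2$ from both ends.

Define a Lipschitz map $\lambda:\mathbb R^2\to\Pi$, independent of $w$, as follows. On $\Sigma_0$ it depends only on $z_2$ and runs once around $\Lambda$ at constant speed, from $0$ to $0$. Outside $\Sigma_0\cup\operatorname{int}T_0\cup\operatorname{int}T_1$ it is zero. In each terminal it is zero at the center and affine along each segment from the center to the boundary.

*The obstacle.* Let $K_w$ consist of the points $(z,y)\in Q\times Y$ that satisfy one of the following conditions.

- **O.1.** $y\in P_+\cup P_-$.
- **O.2.** $z\in\Omega_0$ and $y$ is an end of a gate over $z$.
- **O.3.** $z\in\partial\Omega$ and $y$ lies in a gate over $z$.
- **O.4.** $z\in\partial T_0\cup\partial T_1$ and $\|y-\lambda(z)\|=1$.
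- **O.5.** $z\in\{(12,1),(16,1)\}$ and $\|y\|\ge1$.

The set $K_w$ is a union of $O(1+|w|)$ rational polytopes of dimension at most two, computable from $w$ in polynomial time. Here and below, implied constants depend only on the presentation.

### B. Graphs that avoid the obstacle

**Lemma 3.** Suppose that the graph of a continuous map $\kappa=(\kappa_1,\kappa_2):Q\to Y$ misses $K_w$. Then $w=1$ in $G$.

Suppose in addition that $\kappa$ is $C^1$. For $1\le i\le N$, let $\tau_i\subset\mathcal B_i$ be a $C^1$ graph over $z_1\in[0,6]$ that touches neither long side of the band. Then

$$\sum_{i=1}^N\int_{\tau_i}|d\kappa_2|\ \ge\ 14\operatorname{Area}(w). \tag{6}$$

*Proof.* By O.5, O.4 and the connectedness of each $\partial T_j$,

$$\|\kappa-\lambda\|<1\quad\text{on }\partial T_0\cup\partial T_1. \tag{7}$$

*Step 1: each gate is followed along an arc between the terminals.* Fix a sign. The map $\kappa-c_\pm$ avoids the ends of $I$ on $\Omega_0$ by O.2, and avoids all of $I$ on $\partial\Omega$ by O.3. Choose a map $f$, affine on each triangle of a triangulation of $\Omega_0$, that has the same two properties and satisfies $\|f-(\kappa-c_\pm)\|<1$. After a small perturbation, no vertex is mapped to the line containing $I$.

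The preimage of that line is a finite disjoint union of simple polygonal loops and arcs. It meets $\partial\Omega_0$ exactly at the ends of the arcs. Since $f$ avoids the ends of $I$, the set $f^{-1}(I)$ is a union of some of these components. None of them ends on $\partial\Omega$.

On $\partial T_0$, inequality (7) gives $\|f-(\lambda-b_\pm)\|<2$. So the loop $f|_{\partial T_0}$ has winding number $\pm1$ about one end of $I$ and $0$ about the other. It therefore crosses $I$ an odd number of times. Consequently, some arc $\gamma_\pm\subset f^{-1}(I)$ runs from $\partial T_0$ to $\partial T_1$. Along this arc,

$$\|\kappa-c_\pm\|<3. \tag{8}$$

In particular, $\kappa_2>7$ on $\gamma_+$ and $\kappa_2<-7$ on $\gamma_-$, so the two arcs are disjoint. Join their ends by arcs $\beta_j\subset\partial T_j$. This produces a simple closed polygon

$$J=\gamma_+\,\beta_1\,\gamma_-^{-1}\,\beta_0$$

in the interior of $\Omega$.

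*Step 2: $\rho_+(\gamma_+)=\rho_-(\gamma_-)=1$.* The map $\kappa$ is defined on the whole rectangle $Q$ and avoids $P_+$ by O.1. Hence $\kappa\circ J$ is null-homotopic in $\mathbb R^2\setminus P_+$.

By (7) and (8), the part $\beta_1\gamma_-^{-1}\beta_0$ is mapped into the half-plane $\{y_2<15\}$, which contains $b_+$ and misses $P_+$. Along $\gamma_+$, the straight homotopy from $\kappa$ to $c_+$ avoids $P_+$, by (8) and because $\operatorname{dist}(\mathcal R_+,P_+)=10$. This homotopy keeps the two ends in the same half-plane.

Thus $\kappa\circ J$ is freely homotopic to $c_+\circ\gamma_+$ in $\mathbb R^2\setminus P_+$, and $\rho_+(\gamma_+)=1$. The argument for the other sign is symmetric.

*Step 3: $J$ encloses no hole.* For a path $\gamma$, let $\nu(\gamma)$ be its number of upward crossings of $\mathcal B_1,\dots,\mathcal B_N$ minus its number of downward ones. By (4), this equals the exponent sum of $e$ in $\rho_+(\gamma)$, and also in $\rho_-(\gamma)$. Step 2 gives $\nu(\gamma_+)=\nu(\gamma_-)=0$, so $\nu(J)=0$.

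The band $\mathcal B_i$ joins $O_i$ to $\partial Q$. Hence $-\nu(J)$ is the sum of the winding numbers of $J$ about the holes. Since $J$ is simple, these numbers all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. They must therefore all vanish, and the closed disc $\Delta$ bounded by $J$ lies in $\Omega$.

Let $\gamma$ be any path in $\Delta$ from $\beta_0$ to $\beta_1$. It is homotopic in $\Delta$ to both $\gamma_+$ and $\gamma_-$, with its ends moving along the $\beta_j$, where $c_\pm$ is constant. Therefore

$$\rho(\gamma)=(\rho_+(\gamma_+),\rho_-(\gamma_-))=(1,1).$$

By (5) and Lemma 2, $w=1$ in $G$, and every such $\gamma$ has at least $\operatorname{Area}(w)$ crossings of $\mathcal B_1,\dots,\mathcal B_N$.

*Step 4: the estimate.* Let $\varphi$ be a polynomial close enough to $\kappa_2$ in $C^1(Q)$ that $\varphi>7$ on $\gamma_+$ and $\varphi<-7$ on $\gamma_-$. Almost every $s\in(-7,7)$ is a regular value of $\varphi$ and of its restrictions to the edges of $J$, and is not attained at a vertex.

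For such $s$, the set $\varphi^{-1}(s)\cap\Delta$ is a compact one-dimensional manifold with boundary in $\beta_0\cup\beta_1$. It has an odd number of boundary points on $\beta_0$, so it contains a simple arc from $\beta_0$ to $\beta_1$. Each crossing of $\mathcal B_i$ by this arc meets $\tau_i$, and different crossings give different points. By Step 3,

$$\sum_{i=1}^N\#\big(\tau_i\cap\varphi^{-1}(s)\big)\ge\operatorname{Area}(w).$$

Integrating over $s\in(-7,7)$ and using the one-dimensional area formula gives (6) for $\varphi$. Letting $\varphi\to\kappa_2$ in $C^1(Q)$ completes the proof. $\square$

For the converse we need the following form of point pushing, cf. [16].

**Lemma 4.** Let $\mathcal R\subset\mathbb R^2$ be a connected finite union of segments, let $b\in\mathcal R$, and let $0<r<r'$. View the universal cover $\widetilde{\mathcal R}$ as the set of homotopy classes of paths $\alpha:[0,1]\to\mathcal R$ starting at $b$. There are homeomorphisms $\Phi_\alpha$ of the plane, jointly continuous in $\alpha\in\widetilde{\mathcal R}$ and the argument, such that:

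1. $\Phi_\alpha$ is the identity for the class of the constant path;
2. $\Phi_\alpha(p)=p+\alpha(1)-b$ if $\|p-b\|\le r$;
3. $\Phi_\alpha(p)=p$ if $\operatorname{dist}(p,\mathcal R)\ge r'$.

*Proof.* Take a Lipschitz function $\psi$ equal to $1$ on $\{\|p\|\le r\}$ and to $0$ on $\{\|p\|\ge r'\}$. For a piecewise affine path $\alpha$, let $\Phi_\alpha$ be the time-one map of

$$\frac{dp}{ds}=\psi\big(p-\alpha(s)\big)\,\alpha'(s).$$

Items 2 and 3 follow from uniqueness of solutions.

While $\alpha$ stays in one edge of the graph $\mathcal R$, write $\alpha(s)=\alpha_0+\theta(s)v$. The solutions are then obtained by substituting $\theta(s)$ in the solutions of $dp/d\theta=\psi(p-\alpha_0-\theta v)v$. So the transition map depends only on the initial and final points in that edge, and depends on them continuously. Backtracking therefore cancels, and $\Phi_\alpha$ depends only on the homotopy class of $\alpha$. This also gives item 1 and continuity. $\square$

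**Lemma 5.** There is a positive integer $C$, depending only on the presentation, with the following property. If $w=1$ in $G$, there is a $C^\infty$ map $\kappa:\mathbb R^2\to\mathbb R^2$ that vanishes outside $Q$, satisfies $\|\kappa\|\le S-6$, and has a graph whose distance from $K_w$ exceeds

$$\epsilon_w:=\frac1{C(1+|w|)}.$$

*Proof.* We apply Lemma 4 in the $z$-plane to bend the strip $\Sigma_0$, and then in the $y$-plane to carry the loop $\Lambda$ along the bent strip.

*Step 1: a strip with trivial label.* Let $\mathcal T$ be the union of the segment from $(11,0)$ to $(11,10N)$ and the boundaries of the squares of radius $4$ centered at the points $(7,10i)$. Its distance from $\partial\Omega\cup T_1$ is $3$.

The loop that goes up the segment, clockwise around the $i$-th square and back has label $\xi_i$. By Lemma 2, there is a loop $\alpha$ in $\mathcal T$, based at $(11,0)$, with $\rho(\alpha)=(w,1)$.

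Apply Lemma 4 to $\mathcal T$ with $b=(11,0)$, $r=3/2$ and $r'=2$, and put $h=\Phi_\alpha$. Since $\alpha$ is closed, $h$ is the identity on

$$\mathcal N=\{z:\operatorname{dist}(z,\mathbb R^2\setminus\Omega_0)\le1/2\}.$$

Let $\gamma_0$ be the segment from $(11,0)$ to $(17,0)$, whose label is $(w,1)$. The paths $\Phi_{\alpha|[0,s]}\circ\gamma_0$ lie in $\Omega$, because these homeomorphisms fix the complement of $\Omega$ pointwise. They start at $\alpha(s)$ and end at $(17,0)$. Hence $\gamma_0$ is homotopic in $\Omega$ to $\alpha\cdot(h\circ\gamma_0)$, and

$$\rho(h\circ\gamma_0)=(1,1). \tag{9}$$

The set $\Sigma=h(\Sigma_0)$ is a topological disc in $\Omega_0$. It meets $\mathcal N$ in the two rectangles $[12,12.5]\times[-1,1]$ and $[15.5,16]\times[-1,1]$, on which $c_\pm=b_\pm$. Lift $c_\pm|_\Sigma$ to maps $\tilde c_\pm:\Sigma\to\widetilde{\mathcal R}_\pm$ that equal the trivial class on the first rectangle. By (9), they also equal the trivial class on the second.

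*Step 2: a continuous graph.* Let $\Phi^\pm$ be the families given by Lemma 4 for $\mathcal R_\pm$ and $b_\pm$, with $r=3$ and $r'=4$. They are supported in the disjoint half-planes $\{\pm y_2\ge6\}$. For $z\in\Sigma$, put $\Psi_z=\Phi^+_{\tilde c_+(z)}\circ\Phi^-_{\tilde c_-(z)}$. Define

$$\hat\kappa(z)=\begin{cases}\Psi_z\big(\lambda(h^{-1}(z))\big),& z\in\Sigma,\\ \lambda(h^{-1}(z)),& z\notin\Sigma.\end{cases}$$

At each point of $\partial\Sigma$, either $\Psi_z$ is the identity or $\lambda(h^{-1}(z))=0$, a point fixed by $\Psi_z$. So $\hat\kappa$ is continuous. It equals $\lambda$ on $\mathcal N$. Its values lie in $\Pi$ or within distance $4$ of $\mathcal R_+\cup\mathcal R_-$, so $\|\hat\kappa\|\le S-6$.

We claim that

$$\|\hat\kappa(z)-y\|\ge1\quad\text{for all }(z,y)\in K_w. \tag{10}$$

For O.3–O.5 we have $z\in\mathcal N$, so $\hat\kappa(z)=\lambda(z)$. The claim is then immediate, since $\lambda=0$ on $\partial\Omega$ and at the two points of O.5, while the gates lie in $\{|y_2|\ge8\}$.

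For O.1 and O.2 with $z\notin\Sigma$, note that $\hat\kappa(z)\in\Pi$, and that $\hat\kappa(z)=0$ if $z\in\Omega_0$.

For O.1 and O.2 with $z\in\Sigma$, note that $\Lambda$ misses the unit balls around the points of $P_\pm$ and around the ends of $b_\pm+I$. The homeomorphism $\Psi_z$ fixes the former balls and maps the latter onto the unit balls around the ends of $c_\pm(z)+I$. Since $\hat\kappa(z)\in\Psi_z(\Lambda)$, the claim follows.

*Step 3: clearance and smoothing.* Let $M\ge1$ be a common Lipschitz constant for $\lambda$ and for $c_\pm$ along segments in $\Omega_0$. We may take $M=O(1+|w|)$. Let $(z',y')\in K_w$ and $\|z-z'\|\le1/(4M)$. Then $\|\hat\kappa(z)-y'\|\ge3/4$ in each of the following cases.

- The point satisfies O.1. The argument of Step 2 gives the bound for every $z\in\mathbb R^2$.
- The point $z'$ is within distance $1/4$ of $\mathbb R^2\setminus\Omega_0$. Then $z,z'\in\mathcal N$, so $\|\hat\kappa(z)-\hat\kappa(z')\|\le1/4$, and (10) applies at $z'$.
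- Neither of these holds. Then the point satisfies O.2 and the segment $[z,z']$ lies in $\Omega_0$. The corresponding gate end over $z$ is within $1/4$ of $y'$, and (10) applies at $z$.

The graph of $\hat\kappa$ is thus at distance at least $1/(4M)$ from $K_w$. The map $\hat\kappa$ is supported in the interior of $Q$. A sufficiently fine mollification is supported in $Q$, keeps the bound $S-6$, and differs from $\hat\kappa$ by less than $1/(8M)$. It remains to choose $C$ so that $\epsilon_w\le1/(8M)$ for all $w$. $\square$

### C. The control effort of safe sliding

Consider the double integrator (3), and put

$$L=S+7(H+S),\qquad R=L+21,\qquad Z=[-R,R]^2,\qquad \mathcal X_0=\operatorname{int}(Z\times Y).$$

From now on, the construction is translated by $(L,0)$ in the $z$-plane, with the same names for all sets. Then $Q\subset\operatorname{int}Z$ and $z_1\ge L$ on $Q$. Define

$$\mathcal D_w=K_w\cup(Z\times\partial Y),$$

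and let $\mathcal D_w^\epsilon$ be the closed $\epsilon$-neighborhood of $\mathcal D_w$. For rational $\epsilon\in(0,\epsilon_w]$, this is a polyhedral unsafe set that is the closure of a bounded open set, as in [1]. The box $\mathcal X_0$ does not depend on $w$.

**Theorem 1.** For system (3) and every $\epsilon\in[0,\epsilon_w]$, the following hold.

1. If $w\ne1$ in $G$, every manifold of relative degree one meets $\mathcal D_w^\epsilon$.
2. If $w=1$ in $G$, there is a $C^\infty$ CLF $V$ such that $\{\nabla V\cdot B=0\}$ is an SSM for $\mathcal D_w^\epsilon$ with globally exponentially stable sliding motion.
3. Every SSM $\mathcal S$ for $\mathcal D_w^\epsilon$ satisfies

$$\sup_{x\in\mathcal S\cap\mathcal X_0}\|u_{eq}(x)\|\ \ge\ 140\operatorname{Area}(w)-10N. \tag{11}$$

*Proof.* 1) By Lemma 1, a manifold of relative degree one that misses $\mathcal D_w$ contains the graph of a $C^1$ map $\kappa:Z\to\operatorname{int}Y$. Lemma 3, applied to $\kappa|_Q$, gives $w=1$ in $G$.

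2) Take $\kappa$ from Lemma 5 and put

$$V(z,y)=\tfrac12|z|^2+\tfrac12|y-\kappa(z)|^2.$$

This function is positive definite and radially unbounded. We have $\nabla V\cdot B=\sigma^T$ with $\sigma=y-\kappa(z)$, and $\partial\sigma/\partial y$ is the identity matrix. The graph of $\kappa$ is at distance greater than $\epsilon_w$ from $K_w$ and at least $6$ from $Z\times\partial Y$.

Since $\kappa$ vanishes outside $Q$ and $L\ge8S$, we have $|\kappa(z)|\le|z|/2$ everywhere. On $\{\sigma=0\}$ it follows that

$$\dot V=z^T(\kappa(z)-z)\le-\tfrac12|z|^2=-V.$$

So $V$ is a CLF and the sliding motion is globally exponentially stable.

3) Let $\kappa$ be as in item 1. The sliding motion on its graph satisfies $\dot z=-z+\kappa(z)$. While $z\in Q$,

$$\dot z_1\le-(L-S)=-7(H+S),\qquad |\dot z_2|\le H+S.$$

For $1\le i\le N$, start this motion at the midpoint of the right side of $\mathcal B_i$. It reaches the left side at a time $t_i\le6/(7(H+S))$, with $\int_0^{t_i}|\dot z_2|\,dt\le6/7<1$. Its trace is therefore an arc $\tau_i$ as in Lemma 3. Since $H>10N$, we also have $\sum_it_i<1/10$.

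By (6) and the identity $\dot y_2=\dot z_2+u_{eq,2}$,

$$14\operatorname{Area}(w)\le\sum_{i=1}^N\int_0^{t_i}|\dot y_2|\,dt\le N+\frac1{10}\sup_{\mathcal S\cap\mathcal X_0}\|u_{eq}\|.$$

This is (11). $\square$

**Corollary 1.** For the planar double integrator there is a bounded open box $\mathcal X_0$ for which no computable function $\Theta$ has the following property: every polyhedral unsafe set in the closure of $\mathcal X_0$ that is described by $j$ bits and admits an SSM, admits one with $\|u_{eq}\|\le\Theta(j)$ on its part in $\mathcal X_0$.

*Proof.* Take a presentation with undecidable word problem. By items 2 and 3 of Theorem 1, such a $\Theta$ would give a computable upper bound for its Dehn function. $\square$

**Remark 1.** Along a Filippov solution on $\mathcal S$, the equivalent control lies in the closed convex hull of the control values applied nearby. Thus (11) bounds the amplitude of every feedback that enforces sliding on $\mathcal S\cap\mathcal X_0$, including unit controls of the type used in [1]. No choice of reaching phase affects this bound.

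**Remark 2.** Remark 1 of [1] proposes a CLF with $\{\nabla V\cdot B=0\}\cap\mathcal D=\emptyset$ as a source of SSMs. By items 1 and 2 of Theorem 1, it is undecidable for (3) whether there is such a CLF of class $C^2$ with $B^T\nabla^2V\,B$ nonsingular on that set.

The next result shows that (11) does not reflect any difficulty in reaching the origin safely.

**Proposition 1.** Let $w$ be any word. Under $u_{nom}=-q-2\dot q$, almost every solution of (3) starting in $\mathcal X_0$ avoids $\mathcal D_w$ and tends to the origin, with $\|u_{nom}\|\le R+2S$. The measure of the initial states in $\mathcal X_0$ whose solution meets $\mathcal D_w^\epsilon$ tends to zero with $\epsilon$. Moreover, every state in $\mathcal X_0\setminus\mathcal D_w$ can be steered asymptotically to the origin, avoiding $\mathcal D_w$, with $\|u\|\le R+2S+1$.

*Proof.* The closed loop is $\dot z=-z+y$, $\dot y=-y$. It is exponentially stable and leaves $\mathcal X_0$ forward invariant, since $R>S$. The control bound follows from $u_{nom}=z-2y$.

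The states whose solution meets $K_w$ form the image of $[0,\infty)\times K_w$ under the backward flow. Since $\dim K_w=2$, this image is a null set in $\mathbb R^4$. Every other solution in $\mathcal X_0$, together with its limit $0$, forms a compact set disjoint from $\mathcal D_w$. It therefore avoids $\mathcal D_w^\epsilon$ for small $\epsilon$, and the second claim follows by dominated convergence.

For the last claim, apply $u=u_{nom}+v$ with $\|v\|\le1$, for a time so short that all resulting solutions stay in $\mathcal X_0\setminus\mathcal D_w$. By controllability, the states reached at that time form a set with nonempty interior. One of them lies outside the null set above. From that state, use $v=0$. $\square$

### D. The plants for which existence is decidable

**Theorem 2.** Fix a plant (1). The problem of deciding whether a given polyhedral unsafe set admits an SSM is decidable if and only if $m=1$ or $n-m=1$. When $m\ge2$ and $n-m\ge2$, it remains undecidable if the SSM is also required to be $C^\infty$ with globally exponentially stable sliding motion.

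*Proof.* *Case $d,m\ge2$.* Take a presentation with undecidable word problem. Split $z=(z',z'')$ and $y=(y',y'')$ with $z',y'\in\mathbb R^2$. For a rational $\eta>0$, consider the polyhedral unsafe set

$$\{(z',0,\eta y',y''):(z',y')\in K_w,\ \|y''\|\le\eta S\}\ \cup\ \big([-R,R]^d\times\partial[-\eta S,\eta S]^m\big).$$

Suppose it has an SSM. Take the map given by item 1 of Lemma 1, restrict it to $Q\times\{0\}$, and divide its first two components by $\eta$. The resulting graph misses $K_w$, so $w=1$ in $G$ by Lemma 3.

Conversely, suppose $w=1$ in $G$. With $\kappa$ from Lemma 5, the graph of $\kappa^*(z)=(\eta\kappa(z'),0)$ misses the unsafe set. Since $L>S$, we have $\|\kappa^*(z)\|\le\eta\|z\|$. Fix $\eta$, depending only on the plant, so small that a quadratic Lyapunov function of $A_{11}$ decays exponentially under every such perturbation. Then $\dot z=A_{11}z+A_{12}\kappa^*(z)$ is globally exponentially stable. Both versions of the problem are therefore undecidable.

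In the remaining cases, choose a rational box $Z\times Y\supset\mathcal D$. By Lemma 1, it suffices to decide whether a safe section exists. We use the decidability of the first-order theory of the reals and the computability of cylindrical algebraic decompositions [19].

*Case $m=1$.* Compute a cylindrical decomposition adapted to $\mathcal D$ and $Z\times\mathbb R$, with $y$ as the last variable. Call a union $E$ of its cells *admissible* if:

- $0\in E\subset(Z\times\mathbb R)\setminus\mathcal D$;
- $E$ is open in $Z\times\mathbb R$;
- its fiber over each $z\in Z$ is a nonempty interval.

There are finitely many unions of cells, and each can be tested.

An admissible set contains the graph of a safe section. Indeed, it has constant local sections, which can be combined by a partition of unity in which only the zero section is active at $z=0$.

Conversely, given a safe section $\kappa$, let $E$ consist of the points $(z,y)$, $z\in Z$, whose segment to $(z,\kappa(z))$ misses $\mathcal D$. This set has the three listed properties. Over each base cell, the complement of $\mathcal D$ is a finite disjoint union of relatively open regions between continuous graphs, possibly unbounded, each of which is a union of cells. The base cell is connected, so $\kappa$ stays in one of these regions. Hence $E$ is a union of cells and is admissible.

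*Case $d=1$.* Compute open convex polyhedra $E_1,\dots,E_j$ whose union is $\mathbb R^n\setminus\mathcal D$. Let $\kappa$ be a safe section, and suppose $(\zeta,\kappa(\zeta))\in E_i$ with $0\le\zeta<R$. Put

$$\zeta'=\sup\{z\in[\zeta,R]:(z,\kappa(z))\in E_i\}>\zeta.$$

The chord of the graph between $\zeta$ and $\zeta'$ lies in $E_i$, except possibly for its last point, which is safe. If $\zeta'<R$, the graph over $[\zeta',R]$ misses $E_i$.

Starting at $\zeta=0$ and repeating, we replace the graph over $[0,R]$ by at most $j$ chords. The same applies to $[-R,0]$. Thus a safe section exists if and only if a polygonal one with at most $2j$ pieces exists. This is a first-order sentence over the reals. $\square$

## IV. Examples

Both examples concern the planar double integrator.

**Example 1.** Take the presentation with one generator $a$ and no relators, and let $w=a$. Then $N=2$, $S=80$, $L=829$ and $R=850$. By Proposition 1, a linear controller is safe from almost every state of $\mathcal X_0$, and every safe state of $\mathcal X_0$ can be steered safely to the origin with $\|u\|\le1011$. Yet $w\ne1$, so every manifold of relative degree one meets $\mathcal D_w$.

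**Example 2.** Take the Baumslag–Gersten group

$$G=\big\langle a,b\ \big|\ (b^{-1}ab)^{-1}\,a\,(b^{-1}ab)\,a^{-2}\big\rangle.$$

Here $N=4$, $S=110$, $L=1209$ and $R=1230$. Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$. Platonov [20] proved that the Dehn function of $G$ is equivalent to $\operatorname{tow}(\lfloor\log_2j\rfloor)$, up to linear changes of the argument and the value and the addition of a linear term.

By Theorem 1, for every large $j$ there is an unsafe set of $O(j)$ polytopes that admits an SSM, and all of whose SSMs satisfy

$$\sup_{\mathcal S\cap\mathcal X_0}\|u_{eq}\|\ \ge\ \operatorname{tow}\big(\lfloor\log_2j\rfloor-O(1)\big).$$

For all these unsafe sets, $\|u\|\le1451$ suffices to steer any safe state of $\mathcal X_0$ safely to the origin.

## V. Conclusions and Discussion

The construction in [1] assumes that a suitable Lyapunov-like function is available. Theorem 2 shows that no terminating procedure can replace this assumption and settle every polyhedral instance, as soon as the number of inputs and the dimension of the manifold are both at least two. A terminating design method for such plants must restrict the unsafe sets or miss some feasible instances. For the planar double integrator, Corollary 1 shows that even the knowledge that an SSM exists gives no computable actuator bound.

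The results have a definite scope. Our unsafe sets are built for the reduction and couple position with velocity, so they do not limit methods for position constraints such as [4]. We have not treated higher-order sliding modes, discontinuous sliding variables, or manifolds cut off before they reach the obstacle. In the two decidable cases, we have not settled decidability when global attraction on the manifold is required.

Finally, [1] regards integral sliding modes [21] as restrictive, because they tie the system to its nominal trajectory. Proposition 1 shows that the comparison can also go the other way. On our instances, an integral design has only to reproduce safe nominal solutions of uniformly bounded effort, while an SSM may fail to exist or require an effort beyond every computable bound. It would be useful to identify geometric conditions on the unsafe set under which the two costs are comparable.

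## References

[1] M. A. Gomez, C. D. Cruz-Ancona and L. Fridman, "On the notion of safe sliding mode control," arXiv:2212.01847, 2022.

[2] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[3] C. Edwards and S. K. Spurgeon, *Sliding Mode Control: Theory and Applications*. Taylor & Francis, 1998.

[4] M. A. Gomez and C. D. Cruz-Ancona, "Safe sliding mode control in position for double integrator systems," arXiv:2509.14121, 2025.

[5] Y. Batmani and M. Davoodi, "Safe sliding mode controllers for nonlinear uncertain systems," arXiv:2406.04483, 2024.

[6] P. Braun and C. M. Kellett, "Comment on 'Stabilization with guaranteed safety using control Lyapunov–barrier function'," *Automatica*, vol. 122, 2020.

[7] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[8] F. Castaños, "Sliding motions on systems with non-Euclidean state spaces: A differential-geometric perspective," arXiv:2504.19504, 2025.

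[9] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, 2000.

[10] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[11] P. S. Novikov, "On the algorithmic unsolvability of the word problem in group theory," *Trudy Mat. Inst. Steklov.*, vol. 44, 1955; W. W. Boone, "The word problem," *Ann. of Math.*, vol. 70, 1959.

[12] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, "Extendability of continuous maps is undecidable," *Discrete Comput. Geom.*, vol. 51, 2014.

[13] M. Freedman and V. Krushkal, "Geometric complexity of embeddings in $\mathbb R^d$," *Geom. Funct. Anal.*, vol. 24, 2014.

[14] K. A. Mihailova, "The occurrence problem for direct products of groups," *Dokl. Akad. Nauk SSSR*, vol. 119, 1958.

[15] A. Yu. Olshanskii and M. V. Sapir, "Length and area functions on groups and quasi-isometric Higman embeddings," *Internat. J. Algebra Comput.*, vol. 11, 2001.

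[16] B. Farb and D. Margalit, *A Primer on Mapping Class Groups*. Princeton University Press, 2012.

[17] S. Sokantika and A. Thamrongthanyalak, "Definable continuous selections of set-valued maps in o-minimal expansions of the real field," *Bull. Pol. Acad. Sci. Math.*, vol. 65, 2017.

[18] M. R. Bridson, "The geometry of the word problem," in *Invitations to Geometry and Topology*. Oxford University Press, 2002.

[19] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[20] A. N. Platonov, "An isoperimetric function of the Baumslag–Gersten group," *Moscow Univ. Math. Bull.*, vol. 59, no. 3, 2004.

[21] V. Utkin and J. Shi, "Integral sliding mode in systems operating under uncertainty conditions," in *Proc. 35th IEEE Conf. Decision and Control*, 1996.
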